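# Decoupled Weight Decay in Factorized Optimizers: A Game Between Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

With full-batch gradients, a convergent run of AdamW solves an $\ell_\infty$-constrained problem. We ask what decoupled weight decay does when the second moment is factorized, as in Adafactor and H-Fac, again with full-batch gradients. Every limit defines an approximate Nash equilibrium of a coordination game between the rows and columns of the squared weight matrix. For smooth, strictly convex, separable losses we find a Hamiltonian that accounts for weight decay, and we prove that the unclipped algorithms approach their equilibria under suitably decreasing steps.

We then locate all equilibria of a wide $m\times n$ layer whose unregularized minimizer has i.i.d. entries with finite moments, when the smoothing term is small. On any smooth strongly convex loss, a decay below an explicit threshold moves the solution by only $O(\sqrt{m+n})$ in Frobenius norm. For Gaussian entries, AdamW moves it by order $\sqrt{mn}$. On the isotropic quadratic, for every non-critical decay, all equilibria lie within $O(\sqrt{m+n})$ of the projection of the minimizer onto a Frobenius ball.

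## 1. INTRODUCTION

Memory-efficient optimizers are meant to replace AdamW without changing how a model is trained. Adafactor (Shazeer and Stern, 2018) stores the second moment as a rank-one matrix. H-Fac (Nguyen et al., 2025) also compresses the momentum, and its authors study both methods through Hamiltonian functions. Their algorithms contain a decoupled decay term $\lambda W$, and their image experiments give AdamW, Adafactor and H-Fac the same $\lambda$. Their differential equations omit this term.

The term matters because it decides where an optimizer stops. For AdamW it imposes the constraint $\|W\|_\infty\le1/\lambda$ (Xie and Li, 2024). We ask whether factorization preserves this effect, and if not, what replaces it. All of our results concern full-batch gradients.

- We show that the limits of Adafactor, Adafactor with momentum, and H-Fac are governed by a two-player game (Proposition 1). In general they do not minimize the loss plus any fixed penalty.
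- For smooth, strictly convex, separable losses without clipping, we construct a Hamiltonian valid for every $\lambda>0$. Its kinetic term is the I-divergence that defines Adafactor's factorization. It yields a convergence theorem for all three discrete algorithms under decreasing steps (Theorems 1 and 2).
- For wide layers with a random-like minimizer, we locate every equilibrium, with or without clipping. Weak decay has almost no effect on any smooth strongly convex loss. Strong decay acts on the isotropic quadratic as a Frobenius constraint (Theorems 3 and 4).
- For separable losses without clipping and with small smoothing, we give a condition under which one row absorbs all the decay and the other rows are left unregularized (Proposition 2). This shows that the order of the weak-decay bound is sharp.

**Organization.** Sections 2 and 3 cover earlier work and the algorithms. Section 4 states the results, Section 5 applies them to random targets, and Section 6 discusses their limits. Proofs are in the Supplementary Materials.

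**Notations.** Weights are $m\times n$ matrices with $m,n\ge2$. Squares, roots, quotients and scalar functions act entrywise, and $\circ$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\mathrm{RMS}$ for the root mean square of the entries.

## 2. RELATED WORKS

The closest result is that of Xie and Li (2024). They prove that if full-batch AdamW converges, with $\beta_1\le\beta_2$ and non-increasing steps of infinite sum, then its limit is a KKT point of $\min_{\|W\|_\infty\le1/\lambda}f(W)$. Chen et al. (2023) give such a constrained interpretation for Lion, and Chen et al. (2025) give one for Muon. These analyses associate the update with a convex constraint. Section 4.1 shows that this is impossible for the factorized update.

Maddison et al. (2018) develop Hamiltonian descent, and Barakat and Bianchi (2021) give a Lyapunov function for the Adam flow. Wang and Ning (2026) prove that continuous-time AdamW converges for sufficiently small decay, under a condition on the critical points.

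For factorized methods, Nguyen et al. (2025) propose Hamiltonians without decay, Hong and Lin (2025) analyze discrete Adafactor on non-convex losses, and Rajpal and Leimkuhler (2026) study a factorized friction. We do not use these results. We know of no earlier description of the limits that decoupled decay selects under Adafactor's factorization.

Our proofs use three classical tools: the decomposition of I-divergence over a product family (Csiszár, 1975), Fourier bounds for Schur multipliers (see Bhatia, 2007), and the Kantorovich inequality. We prove the forms we need.

## 3. BACKGROUND

### 3.1 Factorized optimizers

Fix a decay $\lambda>0$, a smoothing term $\epsilon>0$, coefficients $\beta_1,\beta_2\in[0,1)$ and steps $\eta_t>0$. For a matrix $G$, put
$$r(G)=(G^2+\epsilon)\mathbf 1_n,\qquad s(G)=(G^2+\epsilon)^\top\mathbf 1_m .$$
A moving average of $x_t$ with coefficient $\beta$ is the sequence $y_t=\hat\beta_ty_{t-1}+(1-\hat\beta_t)x_t$, where $\hat\beta_t=\beta(1-\beta^{t-1})/(1-\beta^t)$. Thus $\hat\beta_t\le\beta$ and $y_1=x_1$.

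Let $G_t=\nabla f(W_t)$. Let $r_t,s_t$ be the $\beta_2$-averages of $r(G_t),s(G_t)$, and set $V_t=r_ts_t^\top/\mathbf 1^\top r_t$. Let $M_t,u_t,v_t$ be the $\beta_1$-averages of $G_t$, $G_t\mathbf 1/n$ and $G_t^\top\mathbf 1/m$. The algorithms in Nguyen et al. (2025) take the form $W_{t+1}=W_t-\eta_t(U_t+\lambda W_t)$, where
$$U_t=\mathrm{clip}\big(M_t/\sqrt{V_t}\big)\qquad\text{(Adafactor-m)},$$
$$U_t=\mathrm{clip}\big(G_t/\sqrt{V_t}\big)+\frac{\hat\beta_{1t}}2\left[\frac{(u_t-G_t\mathbf 1/n)\mathbf 1^\top}{\sqrt{r_t\mathbf 1^\top/n}}+\frac{\mathbf 1(v_t-G_t^\top\mathbf 1/m)^\top}{\sqrt{\mathbf 1s_t^\top/m}}\right]\qquad\text{(H-Fac)}.$$
Taking $\beta_1=0$ gives Adafactor. Here $\mathrm{clip}(U)=U/\max(1,\mathrm{RMS}(U)/d)$ with $d\in[1,\infty]$. We call the case $d=\infty$ *unclipped*.

### 3.2 Equilibria

For a matrix $G$, define
$$S=\|G\|^2+mn\epsilon,\qquad p=\frac{r(G)}S,\qquad q=\frac{s(G)}S,\qquad V=Spq^\top,\qquad \Phi(G)=\frac G{\sqrt V}.$$
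The vectors $p$ and $q$ are positive probability vectors. We call $W$ an *equilibrium* if
$$\mathrm{clip}\big(\Phi(\nabla f(W))\big)+\lambda W=0 .$$
An equilibrium is also an unclipped equilibrium for the decay
$$\lambda'=\lambda\max\big(1,\mathrm{RMS}(\Phi(\nabla f(W)))/d\big).$$
If $\lambda'>\lambda$, then $\mathrm{RMS}(W)=d/\lambda$.

## 4. WEIGHT DECAY UNDER FACTORIZATION

### 4.1 Equilibria as a game

**Proposition 1.** *Let $f\in C^1$ and $\sum_t\eta_t=\infty$. If a run of any of the three algorithms converges, its limit is an equilibrium.*

*At any equilibrium $W$, put $G=\nabla f(W)$, $A=\lambda'^2W^2$ and $\tau=mn\epsilon/S$. Then $G=-\lambda'\sqrt V\circ W$, and for all $i,j$,*
$$p_i\big(1-(Aq)_i\big)=\frac\tau m,\qquad q_j\big(1-(A^\top p)_j\big)=\frac\tau n.\tag{1}$$

*Conversely, suppose positive probability vectors $p,q$ and some $\tau\in(0,1]$ satisfy (1) with $A=\lambda^2W^2$. Then $W$ is an unclipped equilibrium of some strongly convex quadratic.*

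Consider the game in which one player picks a row $i$, the other picks a column $j$, and both receive $A_{ij}$. By (1),
$$p^\top Aq=1-\tau,\qquad (Aq)_i<1,\qquad (A^\top p)_j<1.\tag{2}$$
Thus $(p,q)$ is a $\tau$-Nash equilibrium. The error $\tau$ is negligible when $\mathrm{RMS}(G)\gg\sqrt\epsilon$. AdamW bounds every entry of $\lambda^2W^2$ by one. Condition (2) bounds weighted row and column averages, with weights chosen by the gradient.

**No penalty describes these points.** Suppose some $\Omega:\mathbb R^{2\times2}\to\mathbb R\cup\{\infty\}$, not identically infinite, had the property that the equilibrium of every linear loss $\langle G,W\rangle$ minimizes $\langle G,W\rangle+\Omega(W)$. Adding the optimality inequalities for two losses would show that $\mathrm{clip}(\Phi(\cdot))$ is monotone.

Take $G=c\,\mathrm{diag}(1,2)$ and $G'=c\,\mathrm{diag}(2,1)$. As $c\to\infty$,
$$\Phi(G)\to\sqrt5\,\mathrm{diag}(1,\tfrac12),\qquad \Phi(G')\to\sqrt5\,\mathrm{diag}(\tfrac12,1).$$
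Hence $\langle G-G',\Phi(G)-\Phi(G')\rangle<0$ for large $c$. Clipping scales both updates by the same factor, so monotonicity fails.

### 4.2 A Hamiltonian with weight decay

A loss-dependent Hamiltonian does exist under the following assumption.

**Assumption S.** $f(W)=\sum_{ij}f_{ij}(W_{ij})$, where $f_{ij}\in C^3(\mathbb R)$, $f_{ij}''>0$, and $f_{ij}$ is minimized at $B_{ij}\ne0$.

Let $\mathcal B=\{W:0<W_{ij}/B_{ij}<1\text{ for all }i,j\}$. For $\beta>0$, consider the flow
$$\dot W=-\frac G{\sqrt V}-\lambda W,\qquad \dot r=\beta\big(r(G)-r\big),\qquad \dot s=\beta\big(s(G)-s\big).\tag{3}$$
Here $G=\nabla f(W)$, $V=rs^\top/\mathbf 1^\top r$, and $r,s$ are positive with equal sums.

Let $D(a,b)=a\log(a/b)-a+b$ be the I-divergence. Writing $g=f_{ij}'$, define
$$\Theta_{ij}(w)=\int_{B_{ij}}^w2g(x)g'(x)\log\frac{g(x)^2}{\lambda^2x^2\,(g(x)^2+\epsilon)}\,dx,$$
$$\mathcal H(W,r,s)=\sum_{ij}\Theta_{ij}(W_{ij})+\sum_{ij}D\big(G_{ij}^2+\epsilon,\,V_{ij}\big).$$

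**Theorem 1.** *Under Assumption S, the flow (3) keeps $W$ in $\mathcal B$. There $\frac{d}{dt}\mathcal H\le0$, with equality only at rest points.*

The first sum in $\mathcal H$ is minimized where $G/\sqrt{G^2+\epsilon}+\lambda W=0$. This is the equilibrium of the unfactorized method, and it tends to the AdamW solution as $\epsilon\to0$. The second sum is the approximation error that Shazeer and Stern minimize to obtain their factors.

Substituting $r=r(G)$ and $s=s(G)$ gives
$$\mathcal J_\epsilon(W)=\sum_{ij}\Theta_{ij}(W_{ij})+S\cdot\mathrm{MI}\Big(\frac{G^2+\epsilon}S\Big),\tag{4}$$
where $\mathrm{MI}$ is the mutual information between the row and column indices of a joint distribution. Factorization therefore adds a term that favors gradients whose squares have rank one. The function (4) also controls the discrete algorithms, including their momentum terms.

**Theorem 2.** *Let Assumption S hold, and suppose $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Along every bounded run of unclipped Adafactor, Adafactor-m or H-Fac, the distance from $W_t$ to the set of equilibria tends to zero. A run is bounded whenever $\sup_t\eta_t$ is below a positive threshold depending on $f$, $W_1$ and the hyperparameters.*

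### 4.3 Wide layers

We now locate the equilibria. Let $B$ be the minimizer of $f$, and put
$$\sigma=\mathrm{RMS}(B),\qquad E=B^2-\sigma^2\mathbf 1\mathbf 1^\top .$$
The next theorem does not require separability.

**Theorem 3 (weak decay).** *Let $f\in C^2$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. Put $K=(L+\mu)/(2\sqrt{L\mu})$, and assume $\gamma=K\lambda\sigma<1$. For every $d\in[1,\infty]$, equilibria exist, and each satisfies*
$$\mu\|W-B\|\le\|\nabla f(W)\|\le\frac{9KL\lambda}{4(1-\gamma)^2}\|E\|_{\rm op}+\sqrt{\frac{2mn\epsilon}{1-\gamma}} .$$

The bound involves the *operator* norm of $E$. Large entries of $B$ that are scattered through the matrix contribute little to it, even when many of them exceed $1/\lambda$.

For $\Lambda\ge1$ and $0<\delta\le\frac12$, call $B\ne0$ *$(\Lambda,\delta)$-flat* if both of the following hold:

- $\|E\|_{\rm op}\le\Lambda\sigma^2\sqrt{m+n}$.
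- Every row and column of $B^2$ has mean at least $(1-\delta)\sigma^2$ and RMS at most $\Lambda\sigma^2$.

**Theorem 4 (strong decay).** *Let $f(W)=\frac12\|W-B\|^2$, where $B$ is $(\Lambda,\delta)$-flat. Assume $\frac{1+\delta}{1-\delta}\le\lambda^2\sigma^2\le\Lambda^2$ and $\epsilon\le\sigma^2$. For every $d\in[1,\infty]$, each equilibrium satisfies*
$$\Big\|W-\frac B{\lambda\sigma}\Big\|^2\le C\big(\sigma^2(m+n)+mn\epsilon\big),$$
*where $C$ depends only on $\Lambda$ and $\delta$.*

The matrix $B/(\lambda\sigma)$ is the projection of $B$ onto the ball $\{\mathrm{RMS}(W)\le1/\lambda\}$. The theorem includes $d=\infty$, so this ball arises from the factorization itself and does not depend on RMS clipping.

### 4.4 One row can absorb the decay

Let $W^{(i)}$ be the matrix obtained from $B$ by truncating the entries of row $i$ to $[-1/\lambda,1/\lambda]$ and leaving all other rows unchanged.

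**Proposition 2.** *Let Assumption S hold, and put $z_j=f_{ij}'(W^{(i)}_{ij})^2$. Suppose that*
$$\sum_jz_j\big(1-\lambda^2B_{kj}^2\big)>0\qquad\text{for all }k\ne i.\tag{5}$$
*For every $\varrho>0$ there are $\epsilon_0>0$ and a nonempty open set $O$ with the following property. If $\epsilon\le\epsilon_0$ and $W_1\in O$, then each of the three unclipped algorithms stays within distance $\varrho$ of $W^{(i)}$ forever, provided $\sum_t\eta_t^2$ is small enough. The same statement holds for columns.*

Condition (5) says that no other row is a profitable deviation in the game. Such a row has almost no gradient, so its statistic $r_k$ is almost zero. Its effective decay $\lambda\sqrt{r_kq_j}$ is then almost zero too.

## 5. RANDOM TARGETS

We illustrate the results on a model that can be analyzed rigorously. We report no numerical experiments.

**Corollary 1.** *Let $B$ have i.i.d. entries from a fixed law with all moments finite, second moment $\sigma_0^2$, and no atom at zero. Let $m,n\to\infty$ with $m/n$ tending to a positive finite limit. Fix $\lambda$ and let $\epsilon=O(1/n)$. With probability tending to one, the following hold.*

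1. *Fix $\mu,L$ with $K\lambda\sigma_0<1$. For every $f\in C^2$ with minimizer $B$ and $\mu I\preceq\nabla^2f\preceq LI$, all equilibria satisfy $\|W-B\|^2=O(m+n)$.*
2. *If $f=\frac12\|W-B\|^2$ and $\lambda\sigma_0\ne1$, all equilibria lie within $O(\sqrt{m+n})$ of the projection of $B$ onto $\{\mathrm{RMS}(W)\le1/\lambda\}$.*
3. *If $f=\frac12\|W-B\|^2$, $\lambda\sigma_0<1$ and $\Pr(|B_{11}|>1/\lambda)>0$, then (5) holds for every row, and its analogue holds for every column. Each of the $m+n$ resulting points is at squared distance $\Theta(m+n)$ from $B$.*

For example, take Gaussian entries, $\lambda\sigma_0=\frac12$ and $f=\frac12\|W-B\|^2$. A convergent AdamW run, under the conditions of Xie and Li, truncates about $4.6\%$ of the entries. It ends at squared distance $\Theta(mn)$ from $B$. Every limit of Adafactor or H-Fac is at squared distance $O(m+n)$.

For sufficiently small $\epsilon$, item 3, Proposition 2 and Theorem 2 together give $m+n$ separate groups of equilibria. Each is reached by the unclipped algorithms from an open set of initializations, and each attains the order $m+n$.

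## 6. CONCLUSION

Factorizing the second moment changes the problem that weight decay solves. The entrywise constraint of AdamW is replaced by a game between rows and columns. On wide isotropic problems with random targets, that game behaves like a Frobenius constraint. Equal values of $\lambda$ therefore do not imply equal regularization.

Our convergence theorem requires separability and no clipping, and its step-size threshold depends on $\epsilon$. The strong-decay estimate is proved only for the isotropic quadratic. We do not claim that the threshold $K\lambda\sigma<1$ is sharp when $L>\mu$. Mini-batch noise enters the second moment and is not covered here.

# Supplementary Materials

## A. EQUILIBRIUM ANALYSIS

**Proof of Proposition 1.** Suppose $W_t\to W$. Every moving average converges to the limit of its input, and the denominators stay positive because $\epsilon>0$. The bracket in H-Fac tends to zero. Hence
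$$U_t+\lambda W_t\to\mathrm{clip}\big(\Phi(\nabla f(W))\big)+\lambda W .$$
If an entry of this limit were nonzero, that entry of $W_t$ would diverge, since $\sum_t\eta_t=\infty$.

At an equilibrium, $G=-\lambda'\sqrt V\circ W$, so $G_{ij}^2=Sp_iq_jA_{ij}$. Summing over $j$ gives
$$Sp_i=Sp_i(Aq)_i+n\epsilon,$$
which is the first equation in (1). Summing over $i$ gives the second.

For the converse, put $S=mn\epsilon/\tau$ and $G=-\lambda\sqrt{Spq^\top}\circ W$. Equations (1) give $r(G)=Sp$ and $s(G)=Sq$, so $\Phi(G)=-\lambda W$. Take $f(X)=\frac12\|X-W+G\|^2$. ∎

## B. HAMILTONIAN FUNCTION ANALYSES

### B.1 Proof of Theorem 1

At $W_{ij}=0$, the velocity $\dot W_{ij}$ has the sign of $B_{ij}$. At $W_{ij}=B_{ij}$, it equals $-\lambda B_{ij}$. Thus $\mathcal B$ is forward invariant. The flow also preserves the positivity of $r,s$ and the equality of their sums.

On $\mathcal B$, the entries $G_{ij}$ and $W_{ij}$ have opposite signs. Put
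$$\rho_{ij}=\frac{|G_{ij}|}{\lambda|W_{ij}|\sqrt{V_{ij}}}.$$
Since $\partial_aD(a,b)=\log(a/b)$, we have
$$\partial_{W_{ij}}\mathcal H=4G_{ij}f_{ij}''\log\rho_{ij},\qquad \dot W_{ij}=\lambda W_{ij}(\rho_{ij}-1).\tag{6}$$
The motion of $W$ therefore contributes $-\mathcal D$ to $\frac d{dt}\mathcal H$, where
$$\mathcal D=4\lambda\sum_{ij}f_{ij}''\,|G_{ij}W_{ij}|\,(\rho_{ij}-1)\log\rho_{ij}\ge0.\tag{7}$$

Now write $\bar r=r(G)$, $\bar s=s(G)$ and $R=\mathbf 1^\top r$. Expanding $\log V_{ij}=\log r_i+\log s_j-\log R$ gives
$$\sum_{ij}D(G_{ij}^2+\epsilon,V_{ij})=S\cdot\mathrm{MI}\Big(\frac{G^2+\epsilon}S\Big)+\sum_iD(\bar r_i,r_i)+\sum_jD(\bar s_j,s_j)-D(S,R).$$
As $\dot R=\beta(S-R)$, the motion of $(r,s)$ contributes $-\beta(\chi_r+\chi_s-\chi_0)$, where
$$\chi_r=\sum_i\frac{(\bar r_i-r_i)^2}{r_i},\qquad \chi_s=\sum_j\frac{(\bar s_j-s_j)^2}{s_j},\qquad \chi_0=\frac{(S-R)^2}R .$$
Cauchy–Schwarz gives $\chi_0\le\min(\chi_r,\chi_s)$. Consequently,
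$$\frac d{dt}\mathcal H\le-\mathcal D-\beta\max(\chi_r,\chi_s)\le0 .$$
If $\frac d{dt}\mathcal H=0$, then $\rho_{ij}\equiv1$, $r=\bar r$ and $s=\bar s$, so the state is a rest point. ∎

### B.2 Proof of Theorem 2

Let $F(W)=-\Phi(\nabla f(W))-\lambda W$, and define $e_t$ by $W_{t+1}=W_t+\eta_t(F(W_t)+e_t)$.

**Tracking error.** Suppose the iterates up to time $t$ lie in a fixed cube. The constants below may depend on this cube. The optimizer states are then bounded, with $r_t\ge n\epsilon$ and $s_t\ge m\epsilon$. Thus $U_t$ is a bounded, uniformly Lipschitz function of these states. It equals $\Phi(G_t)$ when every average equals its current input.

Each step has length at most $C\eta_t$. Each average $y_t$ with input $x_t$ satisfies
$$y_t-x_t=\hat\beta_t\big(y_{t-1}-x_{t-1}+x_{t-1}-x_t\big),\qquad y_1=x_1 .$$
With $\bar\beta=\max(\beta_1,\beta_2)$, it follows that $\|e_t\|\le C\sum_{k<t}\bar\beta^{\,t-k}\eta_k$. In particular, by Young's convolution inequality,
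$$\|e_t\|\le C\sup_k\eta_k,\qquad \sum_t\|e_t\|^2\le C\sum_t\eta_t^2.\tag{8}$$

**Boundedness.** Let $R_0=\max(\|W_1\|_\infty,\|B\|_\infty)$, and use the cube $\|W\|_\infty\le R_0+1$. If $|W_{ij}|\ge R_0$, then $\mathrm{sign}(W_{ij})F_{ij}\le-\lambda R_0$. For small $\sup_t\eta_t$, steps have length at most one and $\|e_t\|\le\lambda R_0$. By induction, the iterates stay in the cube.

**Entry into $\mathcal B$.** Consider any bounded run. By symmetry, suppose $B_{ij}>0$. On a cube containing the run, $V$ is bounded above and away from zero. Hence, for every sufficiently small $\zeta>0$,
$$F_{ij}\ge2\zeta\ \text{ if }W_{ij}\le2\zeta,\qquad F_{ij}\le-2\zeta\ \text{ if }W_{ij}\ge B_{ij}-2\zeta .$$
Eventually both $\|e_t\|$ and the step length are at most $\zeta$. Since $\sum_t\eta_t=\infty$, the entry then reaches $[\zeta,B_{ij}-\zeta]$ and stays there. Thus $W_t$ eventually lies in a compact box $\mathcal K\subset\mathcal B$.

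**Descent.** The derivative of $S\cdot\mathrm{MI}((G^2+\epsilon)/S)$ with respect to $G_{ij}^2$ is $\log((G_{ij}^2+\epsilon)/V_{ij})$, where now $V=Spq^\top$. So $\nabla\mathcal J_\epsilon$ is given by the first formula in (6), and $\langle\nabla\mathcal J_\epsilon,F\rangle=-\mathcal D$.

On $\mathcal K$, the function $\mathcal J_\epsilon$ is $C^2$. The function $\mathcal D$ is Lipschitz and vanishes only at equilibria. Taylor's theorem gives
$$\mathcal J_\epsilon(W_{t+1})\le\mathcal J_\epsilon(W_t)-\eta_t\mathcal D(W_t)+C\big(\eta_t^2+\|e_t\|^2\big).\tag{9}$$
By (8), $\sum_t\eta_t\mathcal D(W_t)<\infty$. Moreover,
$$\big|\mathcal D(W_{t+1})^2-\mathcal D(W_t)^2\big|\le C\eta_t\mathcal D(W_t)+C\eta_t^2 ,$$
and the right side is summable. So $\mathcal D(W_t)$ converges, and its limit must be zero. Compactness of $\mathcal K$ finishes the proof. ∎

### B.3 Proof of Proposition 2

Setting $\epsilon=0$ in (4) defines a continuous function $\mathcal J_0$ on $\overline{\mathcal B}$. We have $\mathcal J_\epsilon\to\mathcal J_0$ uniformly. For the first term, use $|g|\log(1+\epsilon/g^2)\le\sqrt\epsilon$. For the second, use the continuity of $x\log x$ at zero.

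**$W^{(i)}$ is a strict local minimizer of $\mathcal J_0$.** Take $\epsilon=0$ in this paragraph and the next. For $v>0$, let $\Xi_{kj}(v)$ be the minimum of
$$\Theta_{kj}(w)+D\big(f_{kj}'(w)^2,v\big)$$
over $w$ between $0$ and $B_{kj}$. By (6), the unique minimizer $w_{kj}(v)$ solves $f_{kj}'(w)+\lambda\sqrt v\,w=0$. As $v\downarrow0$, it tends to $B_{kj}$ and $\Xi_{kj}(v)$ tends to zero. Extend both functions continuously to $v=0$.

The derivative $\Xi_{kj}'(v)=1-\lambda^2w_{kj}(v)^2$ is strictly increasing. Therefore
$$\Xi_{kj}(v)\ge(1-\lambda^2B_{kj}^2)\,v,$$
and $\Xi_{ij}$ has its unique minimum at $z_j$.

At $W^{(i)}$, the matrix $G^2$ has a single nonzero row $z^\top$, which is nonzero by (5). Hence $V=G^2$ there, and $\mathcal J_0(W^{(i)})=\sum_j\Xi_{ij}(z_j)$. For nearby $W\in\overline{\mathcal B}$, the matrix $V$ is also nearby, and $V_{kj}=(p_k/p_i)V_{ij}$. If $V_{kj}=0$, then $W_{kj}=B_{kj}$, and this entry contributes zero to $\mathcal J_0$. Thus
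$$\mathcal J_0(W)\ge\sum_{kj}\Xi_{kj}(V_{kj})\ge\sum_j\Xi_{ij}(V_{ij})+\sum_{k\ne i}\frac{p_k}{p_i}\sum_jV_{ij}\big(1-\lambda^2B_{kj}^2\big).$$
By (5) and continuity, each inner sum is positive. So $\mathcal J_0(W)\ge\mathcal J_0(W^{(i)})$. Equality forces $p_k=0$ for $k\ne i$, $V_{ij}=z_j$, and $W_{kj}=w_{kj}(V_{kj})$ for all $k,j$. That is, it forces $W=W^{(i)}$.

**Trapping.** Shrink $\varrho$ if necessary. There is $\Delta>0$ such that $\mathcal J_0\ge\mathcal J_0(W^{(i)})+4\Delta$ on the shell
$$\{W\in\overline{\mathcal B}:\varrho/2\le\|W-W^{(i)}\|\le\varrho\}.$$
Let $O$ consist of the points of $\mathcal B$ with $\|W-W^{(i)}\|<\varrho/2$ and $\mathcal J_0(W)<\mathcal J_0(W^{(i)})+\Delta$. Choose $\epsilon_0$ so that $|\mathcal J_\epsilon-\mathcal J_0|\le\Delta$ for $\epsilon\le\epsilon_0$.

Given $W_1\in O$, choose $\zeta$ in B.2 so that $W_1\in\mathcal K$. For small $\sum_t\eta_t^2$, the run stays in $\mathcal K$ and its steps are shorter than $\varrho/2$. By (8) and (9), it also satisfies $\mathcal J_\epsilon(W_t)\le\mathcal J_\epsilon(W_1)+\Delta$. Hence $\mathcal J_0(W_t)<\mathcal J_0(W^{(i)})+4\Delta$, so the run can neither enter the shell nor jump over it. ∎

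## C. WIDE-LAYER ANALYSES

### C.1 A multiplier bound

Suppose $k(u)=\int e^{\mathrm i\xi u}\,d\hat k(\xi)$ for a finite complex measure $\hat k$. Let $\|k\|_*$ be the total variation of $\hat k$. It is finite for constants and for Schwartz functions, and it is invariant under translation of $k$.

**Lemma 1.** *For any real matrix $E$ and any entrywise positive matrix $V=xy^\top$,*
$$\|E\circ k(\log V)\|_{\rm op}\le\|k\|_*\|E\|_{\rm op},$$
$$\Big|\sum_{ij}E_{ij}\sqrt{V_{ij}}\,k(\log V_{ij})\Big|\le\|k\|_*\|E\|_{\rm op}\Big(\sum_{ij}V_{ij}\Big)^{1/2}.$$

*Proof.* Take $x,y$ positive. Then
$$E\circ k(\log V)=\int\mathrm{diag}(x^{\mathrm i\xi})\,E\,\mathrm{diag}(y^{\mathrm i\xi})\,d\hat k(\xi),$$
and the diagonal factors are unitary. This gives the first bound. For the second, apply the matrix to $\sqrt x$ on the left and $\sqrt y$ on the right. ∎

We will use $k_0(u)=\frac14\mathrm{sech}^2(u/4)$, which satisfies $k_0(\log t^2)=t/(1+t)^2$. Its Fourier transform is positive, so $\|k_0\|_*=k_0(0)=\frac14$.

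### C.2 Proof of Theorem 3

Regard matrices as vectors. At an equilibrium, $G=H(W-B)$, where $H$ is an average of Hessians and $\mu I\preceq H\preceq LI$. Let $w$ be the diagonal operator with entries $\lambda'\sqrt{V_{ij}}$, and put $T=H(H+w)^{-1}$. The equation $G=-wW$ gives
$$W=T^\top B,\qquad G=-TwB .$$

Since $(H-\mu I)(LI-H)\succeq0$,
$$(L+\mu)\langle x,Hx\rangle\ge\|Hx\|^2+L\mu\|x\|^2\ge2\sqrt{L\mu}\,\|x\|\,\|Hx\| .$$
Also $\|x\|\,\|(H+w)x\|\ge\langle x,Hx\rangle$. Therefore $\|T\|_{\rm op}\le K$. It follows that $\lambda\,\mathrm{RMS}(W)\le\gamma<1\le d$, so clipping is inactive and $\lambda'=\lambda$.

The same bound proves existence. Send $W$ to the minimizer of $f(X)+\frac\lambda2\sum_{ij}\sqrt{V_{ij}}X_{ij}^2$, with $V$ computed from $\nabla f(W)$. This map is continuous and takes values in the ball of radius $K\|B\|$. By Brouwer's theorem it has a fixed point, at which clipping is inactive.

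For $c>0$, put $Y=w(I+cw)^{-1}B$, so that $wB=Y+cwY$. We have $0\preceq Tw=(H^{-1}+w^{-1})^{-1}\preceq H$. Hence
$$\|G\|\le(K+cL)\|Y\| .$$
Substitute $B_{ij}^2=\sigma^2+E_{ij}$ and apply Lemma 1:
$$\|Y\|^2\le\lambda^2\sigma^2S+\frac\lambda c\sum_{ij}E_{ij}\sqrt{V_{ij}}\,k_0\big(\log(c^2\lambda^2V_{ij})\big)\le\lambda^2\sigma^2S+\frac\lambda{4c}\|E\|_{\rm op}\sqrt S .$$

Choose $cL=K(1-\gamma)/2$. Then $K+cL\le3K/2$ and $(K+cL)^2\lambda^2\sigma^2\le(1+\gamma)/2$. Since $\|G\|^2=S-mn\epsilon$, we obtain
$$\frac{1-\gamma}2\,S\le\frac{9KL\lambda}{8(1-\gamma)}\|E\|_{\rm op}\sqrt S+mn\epsilon .$$
Solve this inequality for $\sqrt S$, and use $\mu\|W-B\|\le\|G\|\le\sqrt S$. ∎

### C.3 Proof of Theorem 4

Replacing $(W,B,\epsilon,\lambda)$ by $(W/\sigma,B/\sigma,\epsilon/\sigma^2,\lambda\sigma)$, we may assume $\sigma=1$. Write
$$Q=B^2=\mathbf 1\mathbf 1^\top+E,\qquad \nu=1/\lambda,\qquad b=\Lambda+1,\qquad \omega=\sqrt{(m+n)/(mn)} .$$

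Steps 1–3 treat unclipped equilibria with $\frac{1+\delta}{1-\delta}\le\lambda^2\le\bar\lambda^2$, for any fixed $\bar\lambda$. In those steps, $\lesssim$ hides constants depending only on $\Lambda,\delta,\bar\lambda$.

Put $a(v)=(\nu+\sqrt v)^{-2}$. The equilibrium equation gives
$$W=\frac{\nu B}{\nu+\sqrt V},\qquad A=Q\circ a(V),\qquad G^2=Q\circ V\circ a(V)\le Q .$$
Hence $r=r(G)$ and $s=s(G)$ satisfy $r_i\le bn$ and $s_j\le bm$.

**Step 1: a constant share of the mass lies on large rows and columns.** By convexity in $\sqrt v$, we have $a(v)\ge\lambda^2-2\lambda^3\sqrt v$. Average the inequalities $(Aq)_i<1$ over $i$. Flatness, Cauchy–Schwarz and $\sum_iV_{ij}=s_j$ give
$$1\ge\lambda^2(1-\delta)-2\lambda^3\Lambda\sum_jq_j\sqrt{s_j/m} .$$
Thus $\sum_jq_j\sqrt{s_j/m}\ge2c_1$, where $c_1=\delta/(4\Lambda\bar\lambda^3)$.

It follows that $J=\{j:s_j\ge c_1^2m\}$ has $q(J)\ge c_1/\sqrt b$. Symmetrically, $I=\{i:r_i\ge c_1^2n\}$ has $p(I)\ge c_1/\sqrt b$. In particular, $S\gtrsim m+n$, and so $\|E\|_{\rm op}\lesssim\sqrt S$. On $I\times J$ we have
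$$V_{ij}\ge v_0:=c_1^4\,mn/S .$$

**Step 2: $S\gtrsim mn$.** Let $\psi(v)=va(v)-v+\epsilon$. The function $\psi(v)/v$ is strictly decreasing and has a zero $v_*\in[(1-\nu)^2,2]$. Thus
$$-\psi(v)\log(v/v_*)\ge0\qquad\text{for all }v>0 .$$
Also $-\psi(v)\ge v/2$ for $v\ge4$.

The matrix
$$G^2+\epsilon-V=\psi(V)+E\circ V\circ a(V)$$
has zero row and column sums. The quantity $\log(V_{ij}/v_*)$ is a function of $i$ plus a function of $j$. Pairing the two gives
$$-\sum_{ij}\psi(V_{ij})\log\frac{V_{ij}}{v_*}=\sum_{ij}E_{ij}V_{ij}\,a(V_{ij})\log\frac{V_{ij}}{v_*}\lesssim\|E\|_{\rm op}\sqrt S\lesssim S .$$
Here we used Lemma 1 with $k(u)=\lambda k_0(u+2\log\lambda)(u-\log v_*)$. This is a Schwartz function whose parameters range over a compact set, so $\|k\|_*\lesssim1$.

If $v_0\ge4$, the terms in $I\times J$ contribute at least $\frac12Sp(I)q(J)\log(v_0/2)$ to the left side. All other terms are nonnegative. In either case $v_0\lesssim1$, which proves $S\gtrsim mn$.

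**Step 3: $V$ is nearly constant.** Step 2 gives
$$V_{ij}\lesssim1,\qquad p_i\lesssim1/m,\qquad q_j\lesssim1/n,\qquad \tau\lesssim\epsilon .$$
On the range of $\log V_{ij}$, the function $u\mapsto a(e^u)$ agrees with $\lambda^2$ plus a Schwartz function of bounded $\|\cdot\|_*$ norm. To see this, multiply $a(e^u)-\lambda^2$ by a smooth cutoff that vanishes for large $u$. By Lemma 1, the matrix $\tilde E=E\circ a(V)$ satisfies $\|\tilde E\|_{\rm op}\lesssim\sqrt{m+n}$.

Put $e=\tilde Eq$ and $e'=\tilde E^\top p$. Then
$$n\|e\|^2+m\|e'\|^2\lesssim m+n.\tag{10}$$
Since $A=a(V)+\tilde E$, the row equations in (1) become
$$h\big(\sqrt{r_i/n}\big)=-e_i,\qquad h(t)=\sum_j\frac{q_j}{(\nu+t\sqrt{nq_j})^2}-1+\frac\epsilon{t^2} .$$
The function $h$ is the same for every row. We have $nq_j\lesssim1$, and Jensen's inequality gives $\sum_jq_j\sqrt{nq_j}\ge1$. Hence $-h'(t)\gtrsim1$ on $(0,\sqrt b\,]$.

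Choose $i_0$ to minimize $|e_i|$. Then
$$\big|\sqrt{r_i/n}-\sqrt{r_{i_0}/n}\big|\lesssim|e_i| .$$
The same argument applies to the columns, with $j_0$ minimizing $|e'_j|$. Now $\sqrt{V_{ij}}=\sqrt{mn/S}\,\sqrt{r_i/n}\,\sqrt{s_j/m}$ is a product of bounded factors. With $t_0=\sqrt{V_{i_0j_0}}$, it follows that
$$\big|\sqrt{V_{ij}}-t_0\big|\lesssim|e_i|+|e_j'|.\tag{11}$$

To identify $t_0$, use $p^\top Aq=1-\tau$. By (10) and (11),
$$\big|(\nu+t_0)^{-2}-1\big|\lesssim\tau+|p^\top\tilde Eq|+\|p\|\|e\|+\|q\|\|e'\|\lesssim\epsilon+\omega .$$
The same bound holds for $|(\nu+t_0)^{-1}-1|$. Therefore
$$|W_{ij}-\nu B_{ij}|\lesssim|B_{ij}|\big(|e_i|+|e_j'|+\epsilon+\omega\big).$$
Square and sum. The row and column means of $Q$ are at most $\Lambda$, and $\epsilon\le1$, so (10) gives
$$\|W-\nu B\|^2\lesssim m+n+mn\epsilon.\tag{12}$$

**Step 4: active clipping.** Suppose $W$ is an unclipped equilibrium for $\lambda'>\lambda$, with $\mathrm{RMS}(W)=d\nu\ge1/\Lambda$. Put $\nu'=1/\lambda'$. We show that either $\lambda'$ is bounded or the theorem is trivial. Until the final paragraph, constants depend only on $\Lambda$.

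We still have $W^2\le Q$, $r_i\le bn$ and $s_j\le bm$. By (2),
$$\sum_ip_iW_{ij}^2\le\nu'^2,\qquad \sum_jq_jW_{ij}^2\le\nu'^2 .$$
Let $y=Q^\top p$. By flatness, $y$ has mean at least $\frac12$ and RMS at most $\Lambda$. Since $G^2\ge Q/2-W^2$ and $Sp_i\le bn$,
$$bn\,q_j\ge\sum_ip_iG_{ij}^2\ge y_j/2-\nu'^2 .$$
Multiply by $W_{ij}^2$ and average over $i,j$:
$$\frac1{mn}\sum_{ij}y_jW_{ij}^2\le4b\nu'^2.\tag{13}$$

Suppose $4b\nu'^2\le\frac1{16}$. The column means of $Q$ are at least $\frac12$, so
$$\frac1{16}\le\frac1{mn}\sum_{ij}y_j\Big(\frac{Q_{ij}}2-W_{ij}^2\Big)\le\frac1n\sum_jy_j\frac{s_j}m\le\Lambda\sqrt{\frac{bS}{mn}} .$$
Thus $S\gtrsim mn$ and $\|p\|\lesssim m^{-1/2}$. As $y-\mathbf 1=E^\top p$, we get $\frac1n\sum_j|y_j-1|\lesssim\omega$. Together with (13), this yields
$$\Lambda^{-2}\le\mathrm{RMS}(W)^2\le4b\nu'^2+C\omega .$$
Whether or not $4b\nu'^2\le\frac1{16}$, we conclude that $\omega\gtrsim1$ or $\nu'\gtrsim1$.

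If $\omega\gtrsim1$, then $\|W-\nu B\|^2\le\|B\|^2=mn\lesssim m+n$. If $\nu'\gtrsim1$, then (12) applies to $\lambda'$ and bounds $\Delta=\|W-\nu'B\|$. Since
$$\nu'\le\nu\le\mathrm{RMS}(W)\le\nu'+\Delta/\sqrt{mn},$$
we obtain $\|W-\nu B\|\le2\Delta$. ∎

## D. RANDOM TARGETS

**Proof of Corollary 1.** We use the theorem of Yin et al. (1988). If $X$ has i.i.d. centered entries from a fixed law with finite fourth moment, and $m/n$ has a positive finite limit, then $\|X\|_{\rm op}/(\sqrt m+\sqrt n)$ converges in probability to the standard deviation of an entry.

Apply this to $X=B^2-\sigma_0^2\mathbf 1\mathbf 1^\top$. Since $|\sigma^2-\sigma_0^2|\sqrt{mn}\le\|X\|_{\rm op}$, we have $\sigma\to\sigma_0$ in probability. We also have $\|E\|_{\rm op}\le2\|X\|_{\rm op}=O(\sqrt{m+n})$ with probability tending to one.

By the sixth-moment inequality, an average of order $n$ i.i.d. variables with all moments finite deviates from its mean by a fixed amount with probability $O(n^{-3})$. A union bound therefore controls all row and column means of $B^2$ and $B^4$. So, for a sufficiently large fixed $\Lambda$ and any fixed $\delta\in(0,\frac12]$, the matrix $B$ is $(\Lambda,\delta)$-flat with probability tending to one.

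Item 1 now follows from Theorem 3. Item 2 follows from Theorem 3 with $K=1$ when $\lambda\sigma_0<1$, and from Theorem 4 with small $\delta$ when $\lambda\sigma_0>1$.

For item 3, we have $z_j=(|B_{ij}|-1/\lambda)_+^2$. For $k\ne i$, the summands in (5) are i.i.d. with mean $\mathbb E[z_1](1-\lambda^2\sigma_0^2)>0$. The same deviation bound, applied to the $O(n^2)$ pairs of rows and pairs of columns, proves all the required inequalities. It also gives $\|W^{(i)}-B\|^2=\sum_jz_j=\Theta(n)$ for every row, and the corresponding estimate for every column. ∎
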